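# Parallax Resolves the Reference Ambiguity, and a Background Restores It

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a viewpoint feature learned from weakly labeled images must have the same meaning for all objects. Szabó et al. showed that it need not, and named this the reference ambiguity. Their experiments displayed the ambiguity on cluttered backgrounds but not on white ones, a difference that their model cannot express because it assumes an invertible renderer. We use instead the fact that a camera does not record depth. We prove that the ambiguity then disappears when only the viewing direction varies, on a turntable or on a viewing sphere, for Lipschitz networks of any size and even for uniformly distributed viewpoints. One independent background parameter brings the ambiguity back and corrupts the viewpoint itself. For the turntable we bound the resulting azimuth error with the best possible constant.

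## 1 Introduction

Suppose that we are given images of many cars and are told only which images show the same car. We would like to extract a viewpoint feature from one image and use it to render another car from the same viewpoint. Szabó et al. (2017) proved that a model can fit such data perfectly and still fail, because every car may measure the azimuth in its own way. This is the *reference ambiguity*. They also made a puzzling observation. On cars rendered against white the ambiguity did not appear, while against random photographs it did. They tentatively attributed this to the complexity of the data.

Why should a background, which is independent of the viewpoint, decide whether the viewpoint can be transferred? With an invertible renderer it decides nothing: the encoder can recover the car and add any function of it to the azimuth, on either background. A real image, however, does not determine the object, since points can slide along their lines of sight. Different objects therefore share images, and a shared image has only one feature. This ties their reference systems together.

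In this paper we determine how strong these ties are. If only the viewing direction varies, they remove the ambiguity completely (Proposition 1). This includes the viewing sphere, where an invertible renderer would let each object choose its own area-preserving map. If one background parameter varies too, the ambiguity returns (Proposition 2), and on a turntable it can even mirror the azimuth. Its size is then limited by a sharp bound that depends neither on the network nor on the complexity of the background (Propositions 3 and 4). The ambiguity also returns if the camera moves freely in space (Proposition 5).

## 2 Related work

**Ambiguities.** The closest work is Szabó et al. (2017), which builds on the feature swapping of Mathieu et al. (2016). Measure-preserving maps also underlie the impossibility results of Hyvärinen & Pajunen (1999) and Locatello et al. (2019). Pairs that share a factor can identify that factor (Shu et al., 2020; von Kügelgen et al., 2021). Our question concerns the factor that is *not* shared.

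**Identifiability.** Positive results restrict the learned model. Kivva et al. (2022) use piecewise affine decoders and Gaussian mixture priors, and Wu (2026) treats non-injective decoders of this kind with invertible branches. Timilsina et al. (2026) identify style for invertible generators, provided that content and style directions are orthogonal in both the true and the learned generator. We need no parametric prior, orthogonality constraint or domain labels. In our setting the failure of invertibility is the source of identifiability.

**Pose transfer.** Mitchel et al. (2025) find that latent poses in self-supervised view synthesis often fail to transfer between scenes. Their remedy trains on inputs known to share the same camera motion. We use no such pairs.

**Geometry.** Image motion is affine in inverse depth, and one of its components is free of depth (Longuet-Higgins & Prazdny, 1980). Both facts are central below. The passage from a constant determinant to a nilpotent matrix is familiar from Bass et al. (1982). Lemma 2 concerns gradients of 1-homogeneous functions, or *hedgehogs* (see Gálvez & Mira, 2026). Its smooth case follows from the cylinder theorem of Hartman & Nirenberg (1959), and we prove directly the Lipschitz case that we need. Lemma 3 is a form of the Poincaré–Cartan integral invariant (Arnold, 1989).

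## 3 Disentangling without depth

**Data model.** Images are $\mathbf x=f(v,c)$, with $v$ and $c$ independent. The varying factor $v$ has a smooth positive density $p_v$ on a compact connected manifold $V$ of positive dimension, possibly with boundary or corners. It determines the camera center through a smooth map $o:V\to\mathbb R^3$. The common factor is a list of control points $c=(c_1,\dots,c_m)$, which ranges over a connected open set $\mathcal C\subset(\mathbb R^3)^m$. The set $Q$ of all positions of control points contains no camera center. The line of sight to $q\in Q$ has direction
$$y(v,q)=\frac{q-o(v)}{|q-o(v)|}.$$

**Definition 1.** The renderer is *depth blind* if $f(v,c)$ does not change while a control point slides along its line of sight and $c$ stays in $\mathcal C$.

One example is the perspective image of an embedded triangle mesh with fixed face colors, whose movable vertices are the control points. Sliding a vertex changes no projected triangle. It changes no occlusion either, because faces never cross. Another example is the *keypoint renderer*
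$$f(v,c)=\big(v,\;y(v,c_1),\dots,y(v,c_m)\big),$$
which describes marked points photographed together with a calibration pattern. Our guarantees hold for all depth blind renderers. Our counterexamples use the keypoint renderer.

**The encoder.** We write the viewpoint feature as $T_c(v)=T(v,c)=N_v(f(v,c))\in\mathbb R^k$, where $k$ is arbitrary.

**Definition 2.** The encoder is *admissible* if $T$ is continuous and

- **(A1)** $T_c$ is injective for every $c$;
- **(A2)** the distribution of $T_c(v)$, $v\sim p_v$, is the same for every $c$.

It is *Lipschitz* if $T$ and the inverses $T_c^{-1}$ are Lipschitz, locally uniformly in $c$.

Condition (A1) makes reconstruction from the feature and the object possible. Condition (A2) says that the feature is independent of the object, which excludes the shortcut of storing the object in $N_v$. These are the two properties behind the ambiguous example of Szabó et al.

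**The decoder.** As in their analysis, the decoder receives the object $c$. Here one should think of $c$ as recovered from several images with the same weak label. For an admissible encoder, $\mathrm{Dec}(z,c)=f(T_c^{-1}(z),c)$ reconstructs every image and reproduces the distribution of weakly labeled data from independent features.

All maps $T_c$ have the same image, namely the support of the distribution in (A2). Hence
$$\tau_{c\to c'}=T_{c'}^{-1}\circ T_c$$
is a homeomorphism of $V$ that preserves $p_v$. Transferring the feature of $f(v,c)$ to the object $c'$ produces $f(\tau_{c\to c'}(v),c')$. The *reference ambiguity occurs* if some $\tau_{c\to c'}$ is not the identity.

### 3.1 The parallax constraint

We move one control point at a time. Fix $c^0\in\mathcal C$, an index $i$, and a convex open set $U\ni c_i^0$ such that replacing $c^0_i$ by any $q\in U$ gives an object $c(q)\in\mathcal C$. Put
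$$S(v,q)=S_q(v)=\tau_{c(q)\to c^0}(v),\qquad R(z,q)=R_q(z)=S_q^{-1}(z).$$
Depth blindness gives
$$S(v,q)=S(v,q')\quad\text{whenever}\quad y(v,q)=y(v,q').\tag{1}$$

For a Lipschitz encoder, $(v,q)\mapsto(S(v,q),q)$ is a locally bi-Lipschitz homeomorphism of $V\times U$. It preserves null sets and has an invertible derivative almost everywhere. We can therefore define, almost everywhere, the locally bounded field of linear maps
$$X(v,q)=D_qR\big(S(v,q),q\big)=-(D_vS)^{-1}D_qS$$
from $\mathbb R^3$ to the tangent space of $V$ at $v$. It measures how the decoded viewpoint drifts when the point moves and the feature stays fixed.

**Lemma 1.** *For a depth blind renderer and an admissible Lipschitz encoder:*

*(a) $X\,y=0$ almost everywhere.*

*(b) $X\,Do(v)$ is nilpotent almost everywhere.*

*(c) For almost every $q$, we have $\int_V d\varphi(Xe)\,p_v\,dv=0$ for all $e\in\mathbb R^3$ and all functions $\varphi$ that are smooth up to the boundary of $V$.*

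*Proof.* Write $q=o(v)+ty$, so that $(v,y,t)$ are smooth coordinates on $V\times U$. By (1), $S=F(v,y)$ for a locally Lipschitz map $F$. Let $P$ be the orthogonal projection onto $y^\perp$. Wherever $F$ is differentiable, the chain rule gives, at every depth $t$,
$$D_qS=\tfrac1t F_yP,\qquad A_t:=D_vS=F_v-\tfrac1t F_yP\,Do .$$
The first formula proves (a).

Every $S_q$ is bi-Lipschitz and preserves $p_v$. Its absolute Jacobian, measured with $p_v$ in source and target, is thus $1$ almost everywhere. By Fubini's theorem, for almost every $(v,y)$ we have $|\det A_s|=1$ at almost every allowed depth $s$. Take one such depth $t$ and evaluate $X$ there. Since $D_qS=-A_tX$,
$$A_s=A_t\Big(I+\big(\tfrac ts-1\big)X\,Do\Big).$$
The polynomial $\sigma\mapsto\det(I+\sigma X\,Do)$ therefore takes the values $\pm1$ infinitely often. It is identically $1$, which proves (b).

Finally, $\int\varphi(R_q(z))\,p_v(z)\,dz$ does not depend on $q$. For almost every $q$, the map $R$ is differentiable at $(z,q)$ for almost every $z$. At such a $q$ we may differentiate under the integral by dominated convergence. Substituting $v=R_q(z)$ gives (c). ∎

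### 3.2 When only the viewing direction varies

**Definition 3.** The factor $v$ is a *pure viewpoint* if $v\mapsto y(v,q)$ is a smooth embedding of $V$ into the unit sphere $\mathbb S^2$ for every $q\in Q$.

Examples are a circle of cameras around the object at a fixed elevation, a full sphere of cameras around it, and a hemisphere or band on that sphere.

**Proposition 1.** *Let the renderer be depth blind and let $v$ be a pure viewpoint. Let the encoder be admissible, and also Lipschitz if $\dim V=2$. Then $N_v(f(v,c))$ is an injective function of $v$ alone, and*
$$\mathrm{Dec}\big(N_v(f(v,c)),c'\big)=f(v,c')\qquad\text{for all }v,c,c'.$$

For surfaces, Lemma 1 leaves room for drifts of rank one. The following global fact excludes them.

**Lemma 2.** *Let $H:\mathbb S^2\to\mathbb R^3$ be Lipschitz. If $u\cdot dH=0$ and $\operatorname{rank}dH\le1$ at almost every $u\in\mathbb S^2$, then $H$ is constant.*

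*Proof.* The function $\psi(x)=x\cdot H(x/|x|)$ is locally Lipschitz on $\mathbb R^3\setminus\{0\}$ and has gradient $H(x/|x|)$ almost everywhere. This gradient is continuous, so $\psi$ is $C^1$.

Let $E$ be a plane through the origin, $P_E$ the orthogonal projection onto it, and $u(\theta)$ its unit circle. Put $g(\theta)=P_EH(u(\theta))$. The function $u\cdot g=\psi(u(\theta))$ has derivative $u'\cdot g$. Hence
$$u(\theta)\cdot g'(\theta)=0\quad\text{wherever }g'(\theta)\text{ exists}.\tag{2}$$
We claim that $g$ is constant.

Apply Stokes' theorem to the Lipschitz map $P_EH$ on a hemisphere bounded by $E$. Its Jacobian vanishes almost everywhere, so $\int g^*\eta=0$ for every smooth 1-form $\eta$ on $E$. Let $A$ be the set where $g'$ exists and is nonzero. By the area formula (Federer, 1969, §3.2),
$$\Sigma(x):=\sum_{\theta\in A:\;g(\theta)=x}\frac{g'(\theta)}{|g'(\theta)|}=0\tag{3}$$
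for almost every $x\in g(A)$ with respect to length.

We show that the terms of this sum cannot cancel. A pair $(\theta,\theta')$ with $g(\theta)=g(\theta')$ and linearly independent derivatives is an isolated zero of $g(\theta)-g(\theta')$. There are only countably many such pairs. Likewise, only countably many $\theta$ have $g(\theta)=g(\theta+\pi)$ with derivatives that exist and differ. Discard the corresponding points $x$.

At any remaining $x\in g(A)$, all terms of $\Sigma(x)$ are parallel. By (2), there is either one term, or two terms at parameters $\theta$ and $\theta+\pi$. In the second case they are equal. So $|\Sigma(x)|\ge1$, and (3) forces $g(A)$ to have length zero. The area formula then gives $\int|g'|=0$, as claimed.

Any two unit vectors $u,u_1$ lie in a common plane $E$, so $u\cdot H(u_1)=u\cdot H(u)$. Thus $u\cdot(H(u_1)-H(u_2))=0$ for all $u,u_1,u_2$, and $H$ is constant. ∎

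*Proof of Proposition 1.* It suffices to show that $S_q$ is always the identity. Then $T_c$ is constant on every product of balls in $\mathcal C$, and hence on the connected set $\mathcal C$.

*Curves.* Parametrize $V$ so that $p_v$ is uniform. The maps $S_q$ form a continuous family of measure-preserving homeomorphisms containing the identity, so they preserve orientation. On an interval they must be the identity. On a circle, $S_q$ is a rotation by a continuous angle $\vartheta(q)$. By (1), $\vartheta$ is constant along the lines of sight of every camera.

The map $o$ embeds the circle, so there are three non-collinear centers $o_1,o_2,o_3$. Dilations about these centers with ratios close to $1$ preserve $\vartheta$. If $q$ is outside their plane, the vectors $q-o_j$ are independent. Compositions of three such dilations then cover a neighborhood of $q$, by the inverse function theorem. So $\vartheta$ is constant on each side of the plane, and on all of $U$ by continuity. It vanishes at $c_i^0$.

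*Surfaces.* Fix $q$ such that Lemma 1(c) holds and (a), (b) hold for almost every $v$. Identify $V$ with a subset of $\mathbb S^2$ through $u=y(v,q)$, and let $\omega$ be the area form of $p_v$. As this map is an embedding, $P\,Do$ is an isomorphism onto $u^\perp$. Also $X=XP$ by (a). A nilpotent $2\times2$ matrix has rank at most one, so
$$\operatorname{rank}X=\operatorname{rank}(X\,Do)\le1 .$$

For the standard basis $e_1,e_2,e_3$, define bounded 1-forms $\zeta_j=\omega(Xe_j,\cdot)$ on $V$ and extend them by zero to $\mathbb S^2$. By (c), every smooth $\varphi$ on the sphere satisfies
$$\int_{\mathbb S^2} d\varphi\wedge\zeta_j=\int_V d\varphi(Xe_j)\,\omega=0 .$$
So $\zeta_j$ is closed as a distribution. The sphere is simply connected, and hence $\zeta_j=dH_j$ for a Lipschitz function $H_j$.

The map $H=(H_1,H_2,H_3)$ satisfies $u\cdot dH=\omega(Xu,\cdot)=0$ and $\operatorname{rank}dH\le1$. By Lemma 2 it is constant, so $X(\cdot,q)=0$ almost everywhere. This holds for almost every $q$. The locally Lipschitz map $S$ thus has $D_qS=0$ almost everywhere and does not depend on $q$. ∎

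The conclusion is stable under small violations of (A2). Let $W_1$ denote the Wasserstein distance.

**Corollary 1.** *Let $f$ and $v$ be as in Proposition 1, and let $p_c$ have full support in $\mathcal C$. Let $T^n$ be encoders into $\mathbb R^k$ that satisfy (A1), such that $T^n$ and $(T^n_c)^{-1}$ share one Lipschitz constant. Write $\nu^n_c$ for the distribution of $T^n_c(v)$. If $E_{c,c'\sim p_c}W_1(\nu^n_c,\nu^n_{c'})\to0$, then $\sup_v|T^n(v,c)-T^n(v,c')|\to0$ for all $c,c'$.*

*Proof.* After subtracting constants, every subsequence has a locally uniformly convergent subsequence by the Arzelà–Ascoli theorem. The limit keeps both Lipschitz bounds and is unchanged by sliding control points. It satisfies (A2) by Fatou's lemma and continuity. These are the only properties used in Proposition 1, so the limit does not depend on $c$. ∎

### 3.3 When the background varies

We now add an independent uniform factor $b\in[-1,1]$ that does not move the camera center, such as the brightness of the background.

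**Proposition 2.** *Let $v=(v_0,b)$, where $v_0$ satisfies the embedding condition of Definition 3 for all $q$ in a compact set containing $Q$. For the keypoint renderer there is a smooth admissible Lipschitz encoder for which some transfer changes $v_0$.*

Shifting the viewpoint by an object-dependent amount distorts the density of the feature. The encoder can compensate by stretching the background coordinate, provided that it can compute the distortion from one image. The next lemma carries this out. Let $M=(\mathbb R/2\pi\mathbb Z)\times[-1,1]$.

**Lemma 3.** *Let $K(\gamma,\xi)$ be smooth on $M$ and vanish near the boundary. Let $\Phi_t$ be the flow of $Z=(K_\xi,-K_\gamma)$. Let $\ell(\gamma)$ be smooth with $|K_\xi\,\ell'|<1$. Then the equations*
$$b=\xi-K(\gamma,\xi)\,\ell'(\gamma),\qquad \Psi(\gamma,b)=\Phi_{-\ell(\gamma)}(\gamma,\xi)\tag{4}$$
*define an area-preserving diffeomorphism $\Psi$ of $M$. The value $\Psi(\gamma,b)$ depends on $\ell$ only through $\ell(\gamma)$ and $\ell'(\gamma)$.*

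*Proof.* The map $\xi\mapsto b$ has positive derivative and fixes $\pm1$. So $(\gamma,\xi)\mapsto(\gamma,b)$ is a diffeomorphism with Jacobian $1-K_\xi\ell'$. The map $(\gamma,\xi)\mapsto\Phi_{-\ell(\gamma)}(\gamma,\xi)$ has derivative $D\Phi_{-\ell}\,(I-\ell'\,Z\otimes d\gamma)$. As $\Phi_t$ preserves area, its Jacobian is also $1-K_\xi\ell'$. Hence $\Psi$ has Jacobian $1$.

Moreover, $\Psi$ is the identity near the boundary and maps the interior to itself. It is therefore a covering of $M$ in which boundary points have one preimage, that is, a diffeomorphism. The last assertion is read off from (4). ∎

*Proof of Proposition 2.* Choose a small interior chart $(\gamma,\beta)$ for $v_0$ in which its density is constant. For a curve, $\beta$ is absent. Let $n_1,n_2$ be a smooth orthonormal frame perpendicular to $\partial_\gamma o$. Put $r=c_1-o$ and
$$\ell=\frac{n_2\cdot r}{\sqrt{(n_1\cdot r)^2+(n_2\cdot r)^2}} .$$
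By the embedding condition and compactness, the denominator is bounded away from zero. Since $n_j\cdot\partial_\gamma o=0$, we have $\partial_\gamma(n_j\cdot r)=(\partial_\gamma n_j)\cdot r$. Thus both $\ell$ and $\partial_\gamma\ell$ are homogeneous of degree zero in $r$. *Both can be computed from the image, without the depth.*

Take $K(\gamma,\xi,\beta)\not\equiv0$ smooth, with compact support in the chart times $(-1,1)$, and so small that $|K_\xi\,\partial_\gamma\ell|<1$ for all objects. Regard the range of $\gamma$ as an arc of the circle. Define $T_c$ by (4) for each fixed $\beta$, and as the identity outside the chart. By Lemma 3, $T_c$ is a diffeomorphism of $V$ that preserves $p_v$ and is computed from the image. After embedding $V$ in some $\mathbb R^k$, it is a smooth admissible Lipschitz encoder.

For a fixed feature $z$, the decoded coordinates satisfy $(\gamma,\xi)=\Phi_\ell(z)$. Differentiating with respect to $c_1$ gives
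$$(1-K_\xi\,\partial_\gamma\ell)\,\nabla_{c_1}\gamma=K_\xi\,\nabla_{c_1}\ell .$$
The right side is nonzero somewhere, because $K_\xi\not\equiv0$ and $\ell$ is not constant on any open set of positions $c_1$. So the decoded viewpoint depends on the object. ∎

## 4 Examples

**Turntable with a white background.** Let $o(\gamma)=(\cos\gamma,\sin\gamma,0)$, with the third axis pointing down. For $0<\alpha<\pi/2$, let $\mathcal C=Q^m$ with
$$Q=\{q:\;q_1^2+q_2^2<\sin^2\alpha,\;q_3>0\}.$$
This is a cylinder below the cameras, seen under the horizontal half-angle $\alpha$. The azimuth is a pure viewpoint, so by Proposition 1 every admissible encoder transfers it exactly.

**Turntable with a varying background.** In a level camera aimed at the axis, the point $q$ has image coordinates
$$w=\frac{q\cdot o'(\gamma)}{1-q\cdot o(\gamma)},\qquad h=\frac{q_3}{1-q\cdot o(\gamma)} .$$
Here $h>0$ is its distance from the horizon line. These coordinates satisfy
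$$|w|<\tan\alpha,\qquad \partial_\gamma\log h=w .\tag{5}$$

**Proposition 3.** *Let $v=(\gamma,b)$, where $b$ ranges over any compact connected manifold, and let the renderer be depth blind. Suppose that an admissible Lipschitz encoder gives the same feature to two images. Let $\gamma,\gamma'$ be their azimuths and $h_i,h_i'$ the vertical image coordinates of their control points. Then*
$$\operatorname{dist}(\gamma,\gamma')\;\le\;\cot\alpha\,\cdot\,\max_i\Big|\log\frac{h_i'}{h_i}\Big| .\tag{6}$$

*Proof.* For a feature value $z$, let $\Gamma(z,c)$ be the azimuth of $T_c^{-1}(z)$. The points with vertical coordinate $h$ at azimuth $\gamma$ lie on the plane
$$\Pi(\gamma,h)=\{q:\;q_3=h\,(1-q\cdot o(\gamma))\}.$$
We claim that if $\Gamma(z,c)=\gamma$ and $c_i\in\Pi(\gamma,h)$, then moving $c_i$ within $\Pi(\gamma,h)\cap Q$ leaves $\Gamma$ unchanged.

At each point of $Q$ this plane is spanned by the line of sight and by $o'(\gamma)$. Moves along the line of sight preserve $\Gamma$ by depth blindness. For the other direction, fix the remaining control points and identify feature values with points of $V$, as in Section 3.1. We have $Do=o'\otimes d\gamma$, and a nilpotent map has trace zero. Lemma 1(b) therefore gives
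$$\nabla_q\Gamma\cdot o'(\Gamma)=0\quad\text{for almost every }(z,q).$$
The vector field $(0,o'(\Gamma))$ on $V\times Q$ is locally Lipschitz, so its local flow preserves null sets. By Fubini's theorem $\Gamma$ is constant along almost every trajectory, and by continuity along every trajectory. The trajectories are thus straight segments in the direction $o'(\gamma)$. It follows that $\{\Gamma=\gamma\}$ is both open and closed in the convex set $\Pi(\gamma,h)\cap Q$, which proves the claim.

Now fix $z$ and lift $\Gamma$ to a real function on the convex set $\mathcal C$. Let $G(h_1,\dots,h_m)$ be its value on the object with $c_i=(0,0,h_i)$. By the claim, any image with feature $z$ and vertical coordinates $\mathbf h$ has azimuth $G(\mathbf h)$. Also, $\Gamma=G(\mathbf h)$ on the whole product $\prod_i\big(\Pi(G(\mathbf h),h_i)\cap Q\big)$.

Take any $\mathbf h,\mathbf h'$ with $\gamma=G(\mathbf h)\neq G(\mathbf h')=\gamma'$. The two products are disjoint, so for some $i$ the planes $\Pi(\gamma,h_i)$ and $\Pi(\gamma',h_i')$ do not meet in $Q$. Both are positive graphs over the disc of radius $\sin\alpha$, and hence
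$$|h_i-h_i'|\ge\sin\alpha\;\big|h_i\,o(\gamma)-h_i'\,o(\gamma')\big| .$$
The squared norm on the right equals $(h_i-h_i')^2+4h_ih_i'\sin^2\frac{\gamma-\gamma'}2$. Rearranging gives
$$\Big|\sin\frac{\gamma-\gamma'}2\Big|\le\cot\alpha\,\sinh\frac\delta2,\qquad \delta=\max_j\Big|\log\frac{h_j'}{h_j}\Big| .$$

Divide the segment from $\log\mathbf h$ to $\log\mathbf h'$ into $n$ equal parts and apply this inequality to each. For large $n$ every increment of $G$ is smaller than $\pi$ in absolute value, by uniform continuity. So $|\gamma-\gamma'|\le2n\arcsin\big(\cot\alpha\,\sinh\frac\delta{2n}\big)$. Letting $n\to\infty$ gives (6). ∎

For instance, take $\alpha=15^\circ$. If corresponding vertical coordinates in the source and the output differ by a factor of at most $1.1$, the azimuth error is below $21^\circ$. Confusing front and back requires a factor above $2.3$.

**Proposition 4.** *Let $(\gamma,b)$ be uniform on $M$, and use the keypoint renderer. Among smooth admissible Lipschitz encoders:*

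*(a) one attains equality in (6) with $\gamma\ne\gamma'$, so the constant $\cot\alpha$ is optimal;*

*(b) for every $\varepsilon>0$, one has two objects whose transfer is the mirror map $(\gamma,b)\mapsto(-\gamma,-b)$ on a set of probability at least $1-\varepsilon$.*

*Proof.* Apply Lemma 3 with $\ell=\log h$, where $(w,h)$ are the image coordinates of $c_1$. By (5), every $K$ with $|K_\xi|\le\cot\alpha$ gives a smooth admissible Lipschitz encoder.

For (a), take $K=\kappa(\xi)$ with $|\kappa'|\le\cot\alpha$ and $\kappa'=\cot\alpha$ on an interval. The encoder is explicit:
$$N_v=\big(\gamma-\kappa'(\xi)\log h,\;\xi\big),\qquad\text{where}\quad b=\xi-\kappa(\xi)\,w .$$
Equal features with $\xi$ in that interval give $\gamma'-\gamma=\cot\alpha\,\log(h'/h)$ modulo $2\pi$. This is equality in (6) for two objects on the axis that differ slightly, and only in $c_1$.

For (b), represent $\gamma$ in $[-\pi,\pi]$ and put $\rho=\big((\gamma/\pi)^{2j}+\xi^{2j}\big)^{1/j}$. For a large integer $j$ and a small $\epsilon_0>0$, the ring $\{\epsilon_0\le\rho\le1-\epsilon_0\}$ has probability at least $1-\varepsilon$. Let $K=\chi(\rho)$, where $\chi$ is smooth, constant near $0$, zero near and beyond $1$, and has constant nonzero slope on $[\epsilon_0,1-\epsilon_0]$. Scale $\chi$ so that $|K_\xi|\le\cot\alpha$.

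The field $(\rho_\xi,-\rho_\gamma)$ is odd and 1-homogeneous, and its orbits are the centrally symmetric level curves of $\rho$. So there is a single time $t_0$ with $\Phi_{t_0}=-\mathrm{id}$ on the ring. For $c_1=(0,0,h)$ we have $w=0$, and hence $T_c=\Phi_{-\log h}$. Two such objects with $\log(h'/h)=t_0$ have transfer $\Phi_{t_0}$. ∎

**Free camera position.** Even without a background, Proposition 1 does not extend to three dimensions.

**Proposition 5.** *Let $V$ be a solid region in $\mathbb R^3$ with $o(v)=v$, and suppose that a plane strictly separates some interior point of $V$ from $Q$. For the keypoint renderer, the reference ambiguity occurs for a smooth admissible Lipschitz encoder.*

*Proof.* Put the origin at a possible position of $c_1$. Choose the axes and a small ball $V'\subset V$ so that $v_3>q_3$ for all $v\in V'$ and $q\in Q$. Let $s(v,q)$ be the first coordinate of the point where the line of sight meets the plane spanned by the first two axes. It is computed from the image.

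With $a_s(v)=(v_1-s)/v_3$, collinearity reads $q_1-s=q_3\,a_s(v)$. Differentiating in $v$ gives $(q_3/v_3-1)\nabla_vs=q_3\nabla a_s$.

Take a smooth $\varphi$ with compact support in $V'$ such that the fields $Z_s=p_v^{-1}\,\nabla a_s\times\nabla\varphi$ satisfy $Z_0\not\equiv0$. Their time-dependent flow $\Phi_s$, with $\Phi_0=\mathrm{id}$, preserves $p_v$. Define $T_c(v)=\Phi_{s(v,c_1)}^{-1}(v)$ on $V'$ and $T_c(v)=v$ elsewhere. Then
$$DT_c=D\Phi_s^{-1}\,(I-Z_s\otimes\nabla_vs),\qquad Z_s\cdot\nabla_vs=0 .$$
So $T_c$ has Jacobian $1$ with respect to $p_v$, and it is a diffeomorphism by the covering argument of Lemma 3. For $c_1=(s,0,0)$ it equals $\Phi_s^{-1}$, which varies with $s$ near $0$. ∎

## 5 Conclusions

We have shown that the loss of depth in image formation changes the status of the reference ambiguity. For pure viewpoints, reconstruction and independence force all objects to share one reference system. One background parameter destroys this guarantee, because it can absorb a change of density that the encoder can compute without knowing depth. On a turntable the resulting error obeys the sharp bound (6).

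This is the pattern that Szabó et al. observed, but the agreement is only qualitative. We describe which solutions exist, not which ones training finds. We assume a continuum of shapes and viewpoints, no shading, and a feature independent of the object, which their adversarial loss does not enforce for wide features. If objects also differ in color, Proposition 1 applies to each color separately, so the reference may depend on color but not on shape. We leave open whether the Lipschitz assumption can be dropped on the viewing sphere.
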